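\documentclass[11pt,leqno]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ad}{\mathrm{ad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Birth-and-death P\'olya urns with distinct histories\\ and identical limiting partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
A large birth-and-death P\'olya urn with a varying innovation parameter is described by a positive function of time, its history, which in population genetics is the past population size. We show that the laws of the limiting allelic partitions, for all sample sizes together, do not determine the history, even among smooth histories. Every smooth history has arbitrarily small smooth perturbations for which any sufficiently small change in the remote past is cancelled exactly by a smooth change in the recent past. The same property holds almost surely, with no perturbation, when the history is a positive diffusion with locally bounded drift and analytic nonvanishing diffusion coefficient. This carries the non-identifiability found by \citet{MFP08} for the expected site frequency spectrum to the whole law of the infinite alleles model. In contrast, a constant history larger than $3$ is distinguished from all uniformly close histories by samples of size four.
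\end{minipage}
\end{center}

\section{Introduction and outline of the results}\label{sec: intro}

The P\'olya urn of \citet{BM73} grows a coloured population one item at a time. Given $\lambda>0$ and $N$ items, the newcomer receives a new colour with probability $\lambda/(\lambda+N)$, and otherwise copies a uniformly chosen item. Let $m_i$ count the colours carried by exactly $i$ items. After $n$ steps the allelic partition $(m_1,\ldots,m_n)$ follows the sampling formula of \citet{E72},
\begin{equation}\label{ESF}
\frac{n!\,\Gamma(\lambda)}{\Gamma(\lambda+n)}\prod_{i=1}^n\frac{(\lambda/i)^{m_i}}{m_i!},
\qquad \sum\nolimits_i im_i=n.
\end{equation}

\citet{DRW15} interlaced these births with removals of uniformly chosen items, and asked how the allelic partition is affected; see \citet{GDR19} for a two-parameter model. They found that, when births are frequent enough, the counts $m_i$ have the same limit as if nothing had been removed. Indeed \eqref{ESF} is preserved by both moves, so that given the current size the partition keeps no record of the schedule of births and deaths. This relies on $\lambda$ being constant. If instead each birth is an innovation with a fixed probability $u$, as with genetic mutation, then $\lambda=uN/(1-u)$ follows the size of the urn, and the schedule does leave a trace. In this paper we ask whether the trace is enough to recover the past.

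For a large urn, the past is summarised by a continuous function $\theta:[0,\infty)\to(0,\infty)$, which we call a \emph{history}. Here $\theta(t)$ is the value that $\lambda$ had at age $t$, that is, $t$ units before the present on a suitable clock. Each history yields a partition structure $\pi^\theta$ in the sense of \citet{K78}, namely a consistent family of laws for the allelic partitions of samples of all sizes. This is the neutral infinite alleles model with varying population size \citep{GT94}, and constant histories give \eqref{ESF}. Knowing $\pi^\theta$ amounts to having unlimited samples at unlimited independent loci with a common mutation rate. The question is whether $\theta\mapsto\pi^\theta$ is injective.

The closest earlier result concerns first moments. The expected site frequency spectrum of the infinite sites model is linear in $\theta$, and is equivalent to the Laplace transform of $\theta$ at the points $\binom n2$. \citet{MFP08} observed that these points are too sparse, in the sense of the M\"untz--Sz\'asz theorem, and constructed nonconstant histories with the same expected spectrum as a constant one. \citet{BS14} restored identifiability within classes of histories that cross each other boundedly many times. Non-identifiability can also disappear when a mean is replaced by a law: for infinite sites, the law of the number of differences between two sequences already determines the history (see \citealp{KMRR15}, for quantitative limits to such reconstructions). For the allelic partition we know of no earlier answer. The map $\theta\mapsto\pi^\theta$ is nonlinear, and at sample size $n$ it imposes about as many constraints as there are integer partitions of $n$, compared with $n-1$ for the expected spectrum.

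We show that the map is nevertheless not injective. Informally, call a history \emph{erasing} if, for every $\varepsilon>0$, any sufficiently small change in the law of the population at age $\varepsilon$ can be cancelled, exactly and for all sample sizes at once, by a small smooth change of the history on $[0,\varepsilon]$. Every smooth history becomes erasing after an arbitrarily small smooth perturbation (Theorem \ref{thm: smooth}). Moreover, almost every path of a positive diffusion with locally bounded drift and analytic nonvanishing diffusion coefficient is erasing as it stands (Theorem \ref{thm: diffusion}). This covers a Brownian logarithmic population size, the continuous counterpart of the prior of \citet{MBS08}. For an erasing $\theta$ we obtain
\begin{equation}\label{twins}
\pi^{\theta+h+f}=\pi^\theta,
\end{equation}
where $h$ is any continuous change of the history beyond age $\varepsilon$ which keeps it positive and has a uniformly small primitive, and $f$ is a smooth correction supported in $[0,\varepsilon]$. Furthermore, for each $\varepsilon$ there is a single partition structure which is compatible with every smooth history beyond age $\varepsilon$ (Theorem \ref{thm: twins}). Our corrections oscillate rapidly and are not analytic, and we make no claim about analytic or finite-dimensional classes of histories.

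The linear construction of \citet{MFP08} cannot simply be adapted. It works arbitrarily close to any constant, whereas we prove that a constant larger than $3$ shares its partition structure with no uniformly close history (Theorem \ref{thm: ewens}). We treat $\theta$ instead as a scalar control. As in \citet{LR95}, we alternate between correcting the law of samples of size $n$ and letting the errors for larger samples decay, which they do at a rate of order $n^2$. \citet{ACU22} use an iteration of this type for bilinear parabolic equations with separated eigenvalues. Here the multiplicities are unbounded, and the linearisation at a constant is not controllable. Following the idea of the return method \citep{C07}, we linearise along an oscillating history. The main work is to bound the cost of the correction. We show that commutators of length $O(n)$ generate all directions. Since there are only $\ee^{O(\sqrt n)}$ directions, each can be explored on its own time interval, of length $\ee^{-O(\sqrt n)}$. The resulting cost is at most $\exp(n^{5/3})$, which the decay is fast enough to absorb.

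Section \ref{sec: urns} derives the large-urn limit. Section \ref{sec: erasing} gives a criterion for a history to be erasing and proves the non-identifiability results. Section \ref{sec: ewens} examines histories close to a constant. The algebraic and small-time estimates are collected in the Appendix.

\section{Urns with a varying innovation parameter}\label{sec: urns}

We encode partitions by their probabilities of identity. Let $V$ be the algebra of real polynomials in $\varphi_2,\varphi_3,\ldots$, where $\varphi_k$ has degree $k$, and set $\varphi_1=1$. For a finite multiset $\nu=\{\nu_1,\ldots,\nu_r\}$ of integers larger than one, let $\varphi_\nu=\prod_i\varphi_{\nu_i}$ and $|\nu|=\sum_i\nu_i$. The space $V_n$ of polynomials of degree at most $n$ has as dimension $d_n$ the number of integer partitions of $n$, so that \citep[Theorem 14.5]{A76}
\begin{equation}\label{dimension}
d_n\le \ee^{3\sqrt n}.
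\end{equation}
For $g\in V$, let $\|g\|$ be the sum of the absolute values of its coefficients, and $\|g\|_0$ the same sum without the constant term. Operator norms refer to $\|\cdot\|$. For a linear functional $\pi$ we write $|\pi|_n=\max_{|\nu|\le n}|\pi(\varphi_\nu)|$. We call $\pi$ a \emph{state} if $\pi(1)=1$ and $0\le\pi(\varphi_\nu)\le1$ for all $\nu$.

A partition structure defines a state, by letting $\pi(\varphi_\nu)$ be the probability that $r$ disjoint groups of sampled items, of sizes $\nu_1,\ldots,\nu_r$, are each monochromatic. By M\"obius inversion on the lattice of set partitions, the restriction of $\pi$ to $V_n$ is equivalent to the law of the allelic partition of $n$ items. We identify partition structures with their states, and give them the topology of the seminorms $|\cdot|_n$.

With $\partial_k=\partial/\partial\varphi_k$, define
\begin{equation}\label{generator}
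\begin{gathered}
L_\lambda=E+Y-H-\frac\lambda2D,\qquad D=\sum_{k\ge2}k\varphi_k\partial_k,\qquad H=\frac{D(D-1)}2,\\
Y=\partial_2,\qquad E=\sum_{k\ge3}\binom k2\varphi_{k-1}\partial_k+\frac12\sum_{k,l\ge2}kl\,\varphi_{k+l-1}\partial_k\partial_l.
\end{gathered}
\end{equation}
This is the generator of \citet{EK81}, written in terms of power sums. Note that $D\varphi_\nu=|\nu|\varphi_\nu$, while $E$ and $Y$ lower the degree by one and two respectively. In the monomial basis, $L_0$ is the rate matrix of a Markov chain $\nu(t)$, which leaves $\nu$ at rate $\binom{|\nu|}2$, loses degree at each jump and is absorbed at $\emptyset$.

Given a history $\theta$, let $T(s,t)=T^\theta(s,t)$ solve $\partial_tT(s,t)=L_{\theta(t)}T(s,t)$ on each $V_n$, with $T(s,s)=I$. The Feynman--Kac formula gives, for $s\le t$,
\begin{equation}\label{FK}
T(s,t)\varphi_\nu=\E_\nu\Big[\exp\Big\{-\frac12\int_0^{t-s}\theta(s+r)|\nu(r)|\,\dd r\Big\}\varphi_{\nu(t-s)}\Big].
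\end{equation}
Hence $T(s,t)$ is a contraction which fixes the constants, and $\pi T(s,t)$ is a state whenever $\pi$ is. It is the state at age $s$ of a population whose state at age $t$ was $\pi$. As $t\to\infty$, $T(0,t)\varphi_\nu$ converges to the constant
\begin{equation}\label{pi theta}
\pi^\theta(\varphi_\nu):=\E_\nu\exp\Big\{-\frac12\int_0^\infty\theta(t)|\nu(t)|\,\dd t\Big\},
\end{equation}
and $\pi^\theta=\pi^{\theta(t+\cdot)}T^\theta(0,t)$ for all $t$.

Consider now an urn with an arbitrary initial composition and a finite deterministic schedule of births and uniform deaths. If the $j$th birth occurs at size $N_j$ with parameter $\lambda_j$, assign it the duration
\[
\Delta_j=\frac2{(N_j+1)(\lambda_j+N_j)}
\]
and the age $t_j=\sum_{i>j}\Delta_i$. The next result identifies \eqref{pi theta} as the large-urn limit.

\begin{proposition}\label{prop: limit}
Let $\theta$ be a history. Take a sequence of such urns whose minimal size and total duration tend to infinity, and such that $\max_{t_j\le t}|\lambda_j-\theta(t_j)|\to0$ for every $t$. Then $\pi^\theta$ is a partition structure and, for every $n$, the allelic partition of $n$ items drawn without replacement from the final urn converges in law to that prescribed by $\pi^\theta$.
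\end{proposition}

\begin{proof}
Define a functional $\pi$ on $V_n$ by sampling without replacement from the current urn. A uniform death leaves $\pi$ unchanged. Consider a birth at size $N$, and let $k=|\nu|$. Each of the $k$ sampled items is the newcomer with probability $1/(N+1)$. In that case there are three possibilities. With probability $\lambda/(\lambda+N)$ its colour is new, and its group is not monochromatic. With probability $1/(\lambda+N)$ it copies any given other sampled item, which either shortens its group by one, or joins two groups into one of size $\nu_i+\nu_j-1$. Otherwise it copies an unsampled item, which leaves the probability unchanged. Thus the birth replaces $\pi$ with $\pi(I+\Delta L_\lambda)$.

The product of these matrices over the births of age at most $t$ is an Euler scheme on $V_n$ with vanishing mesh, so it converges to $T(0,t)$. Letting $t\to\infty$ gives the convergence. Consistency of the sampling laws passes to the limit.
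\end{proof}

A unit of time contains of the order of $N^2$ births, so when $\lambda=uN/(1-u)$ and $u\to0$ the size of the urn can be made to follow any history. We shall also need the following estimate, which says that agreement on samples of size $n$ spreads quickly to larger samples.

\begin{lemma}\label{lem: decay}
For all histories, states $\pi,\pi'$, integers $n'>n\ge2$ and times $s\ge0$, $\tau>0$,
\[
|(\pi'-\pi)T(s,s+\tau)|_{n'}\le|\pi'-\pi|_n+2^{n'}\ee^{-n^2\tau/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{FK} it suffices to bound $\P_\nu(|\nu(\tau)|>n)$ for $|\nu|\le n'$. The time spent above degree $n$ is dominated by a sum of $n'$ independent exponential variables of rate $n^2/2$. Apply the exponential Markov inequality with parameter $n^2/4$.
\end{proof}

\section{Erasing histories}\label{sec: erasing}

Smooth means infinitely differentiable. For a compact interval $J$, we write $C^\infty_J$ for the smooth functions on $\R$ that vanish outside $J$.

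\begin{definition}\label{def: erasing}
A history $\theta$ is \emph{erasing} if, for all $\varepsilon,\delta>0$ and $k\in\N$, every partition structure $\pi$ has a neighbourhood with the following property. For each partition structure $\pi'$ in it, there is $f\in C^\infty_{[0,\varepsilon]}$ with $\|f\|_{C^k}<\delta$, $\theta+f>0$ and
\[
\pi'\,T^{\theta+f}(0,\varepsilon)=\pi\,T^\theta(0,\varepsilon)\qquad\text{on all of }V.
\]
\end{definition}

We correct the sample sizes in the set $\mathbb S=\{n_1,n_2,\ldots\}$, where $n_1=8$ and $n_{m+1}=\lfloor5n_m/4\rfloor$. Size $n$ is treated in the window $[a_n,b_n]$, where
\[
a_n=n^{-1/8},\qquad b_n=a_n+n^{-2}.
\]
For large $n\in\mathbb S$ these windows are disjoint, and they approach the present. Throughout, $C$ denotes constants which do not depend on $n$. If $\theta\le M$ on the window, then $\|L_{\theta(t)}\|\le Cn^2$ on $V_n$, and so on $V_n$
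\begin{equation}\label{distortion}
\|T(s,t)^{-1}\|\le C,\qquad \|T(s,t)g\|_0\ge\|g\|_0/C,\qquad a_n\le s\le t\le b_n,
\end{equation}
with $C$ depending only on $M$. The effect of changing the history at age $t$ is governed by the operator
\[
X(t)=T(a_n,t)^{-1}D\,T(a_n,t)
\]
on $V_n$, which annihilates the constants. By a \emph{pair} $(\pi,g)$ we mean a state $\pi$ and a polynomial $g\in V_n$ with no constant term and $\|g\|=1$. The condition we need is
\begin{equation}\label{R}
\max_{a_n\le t\le b_n}|\pi X(t)g|\ge\sigma_n:=\exp(-n^{5/3})\qquad\text{for every pair }(\pi,g).
\end{equation}
It involves only the restriction of $\theta$ to the window.

\begin{theorem}\label{thm: criterion}
A history that satisfies \eqref{R} for all large $n\in\mathbb S$ is erasing.
\end{theorem}

\begin{proof}
Fix $\varepsilon,\delta,k$ and $\pi$, and set $e_n=\exp(-n^{7/4})$. Take $n_*\in\mathbb S$ large, with $b_{n_*}<\varepsilon$, and let $|\pi'-\pi|_{n_*}<e_{n_*}$. We construct $f=\sum f_n$, with $f_n\in C^\infty_{[a_n,b_n]}$, recursively over $n\ge n_*$ in $\mathbb S$. Write
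\[
\pi_t=\pi T^\theta(t,\varepsilon),\qquad \pi'_t=\pi'T^{\theta+f}(t,\varepsilon),
\]
and note that $\pi'_{b_n}$ depends only on the terms $f_m$ with $m<n$. The induction hypothesis is
\begin{equation}\label{induction}
|\pi'_{b_n}-\pi_{b_n}|_n\le e_n.
\end{equation}
It holds for $n_*$ because $T^\theta$ is a contraction. Assume it for $n$, and abbreviate $a=a_n$, $b=b_n$, $T=T^\theta$.

On $V_n$ consider the functionals $v(t)=\pi_tDT(a,t)=\pi_aX(t)$. Since $[L_\lambda,D]=E+2Y$ has norm at most $n^2$, the map $v$ is $n^2$-Lipschitz for $|\cdot|_n$. Fix a probability density $\psi\in C^\infty_{[0,1]}$, let $w=\sigma_n/(2n^2)$, and for $a\le r\le b-w$ set
\[
\psi_r(t)=w^{-1}\psi((t-r)/w),\qquad \bar v(r)=\int\psi_r(t)v(t)\,\dd t.
\]
By \eqref{R}, $\max_r|\bar v(r)g|\ge\sigma_n\|g\|_0/2$ for all $g\in V_n$. By the separation theorem, the convex hull of the compact set $\{\pm\bar v(r)\}$ then contains every functional of norm at most $\sigma_n/2$ that vanishes on the constants. Hence there is a finite linear combination $f_n$ of the $\psi_r$, with coefficients of total absolute value at most $4e_n/\sigma_n$, such that
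\begin{equation}\label{linear correction}
\frac12\int f_n(t)v(t)\,\dd t=(\pi'_b-\pi_b)T(a,b)\qquad\text{on }V_n.
\end{equation}
In particular, for every $j\ge0$,
\begin{equation}\label{size of f}
\|f_n\|_{L^1}\le4e_n/\sigma_n,\qquad \|f_n\|_{C^j}\le C_j\,n^{2j+2}e_n\sigma_n^{-j-2}.
\end{equation}
Since $7/4>5/3$, the right hand sides are summable in $n$. Thus $\theta+f_n>0$ and $n\|f_n\|_{L^1}\le1$ if $n_*$ is large.

As $\|D\|=n$ on $V_n$, Duhamel's formula gives
\[
\Big\|T^{\theta+f}(a,b)-T(a,b)+\frac12\int f_n(t)\,T(t,b)DT(a,t)\,\dd t\Big\|\le(n\|f_n\|_{L^1})^2.
\]
Apply $\pi'_b$. The first-order terms cancel by \eqref{linear correction}, which leaves
\[
|\pi'_a-\pi_a|_n\le ne_n\|f_n\|_{L^1}+(n\|f_n\|_{L^1})^2\le20\,n^2e_n^2\sigma_n^{-2}.
\]
Let $n'$ be the successor of $n$ in $\mathbb S$. The two histories agree on $[b_{n'},a_n]$, which has length at least $n^{-1/8}/C$. Lemma \ref{lem: decay} therefore yields
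\[
|\pi'_{b_{n'}}-\pi_{b_{n'}}|_{n'}\le20\,n^2e_n^2\sigma_n^{-2}+2^{n'}\exp(-n^{15/8}/C).
\]
This is at most $e_{n'}$ for large $n$, because $(5/4)^{7/4}<2$ and $5/3<7/4<15/8$. The induction is complete.

By \eqref{size of f}, the series $\sum f_n$ converges in every $C^j(\R)$. Hence $f\in C^\infty_{[0,\varepsilon]}$, and $\|f\|_{C^k}<\delta$ for $n_*$ large. For each fixed $\nu$, both $\pi_t(\varphi_\nu)$ and $\pi'_t(\varphi_\nu)$ are continuous in $t$. Letting $n\to\infty$ in \eqref{induction} gives $\pi'_0=\pi_0$.
\end{proof}

To verify \eqref{R}, set
\[
\eta_n=\ee^{-7\sqrt n},\qquad\kappa_n=\exp(-6n^{8/5}),\qquad J_n=\lfloor n^{-2}/\eta_n\rfloor,
\]
and place in the window $J_n$ consecutive \emph{cells} of length $\eta_n$, starting from $a_n$. Say that a pair is \emph{hidden at $s$} if $|\pi X(t)g|<\sigma_n$ for all $t\in[a_n,s]$. Call the cell $[s,s+\eta_n]$ \emph{productive} if some pair hidden at $s$ satisfies $|\pi X(t)g|>\kappa_n$ at some $t$ in the cell. If \eqref{R} fails, then a hidden pair exists at the start of every cell. On the other hand, Lemma \ref{lem: cells} in the Appendix shows that fewer than $J_n/4$ cells can be productive. It is therefore enough to reveal one hidden pair at a time. For this we use the identity
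\begin{equation}\label{transport}
\pi X(t)g=\tilde\pi\,T(s,t)^{-1}D\,T(s,t)\,\tilde g,\qquad
\tilde\pi=\pi T(a_n,s)^{-1},\quad\tilde g=T(a_n,s)g,
\end{equation}
where $\tilde\pi(1)=1$, $|\tilde\pi|_n\le C$ and $\|\tilde g\|_0\ge1/C$ by \eqref{distortion}.

We first show that erasing histories are dense among the smooth ones.

\begin{theorem}\label{thm: smooth}
Let $\theta$ be a smooth history, $\varepsilon,\delta>0$ and $k\in\N$. There is $f\in C^\infty_{[0,\varepsilon]}$ with $\|f\|_{C^k}<\delta$ such that $\theta+f$ is an erasing history.
\end{theorem}

\begin{proof}
Let $\zeta_n=\exp(-n^{3/5})$. For each large $n\in\mathbb S$, visit the cells in order of increasing age. If no pair is hidden at the start of a cell, leave the cell unchanged. Otherwise choose a hidden pair, and perturb $\theta$ on the cell as in Lemma \ref{lem: smooth cell}, applied to $(\tilde\pi,\tilde g)$ in \eqref{transport}. Since $(\zeta_n\eta_n)^{5n}/C>\kappa_n$ for large $n$, the cell becomes productive. This does not affect the cells already visited. If the resulting history violated \eqref{R}, all $J_n$ cells would be productive, contrary to Lemma \ref{lem: cells}.

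The perturbation on the $n$th window has $C^j$ norm at most $C_j\zeta_n(n/\eta_n)^j$, which is summable in $n$ for every $j$. Let $f$ be the sum of these perturbations over all $n\ge n_*$ in $\mathbb S$. For $n_*$ large, $f$ has the required support and norm, $\theta+f$ is positive, and Theorem \ref{thm: criterion} applies.
\end{proof}

The fluctuations of a diffusion do the same work without being designed for it.

\begin{theorem}\label{thm: diffusion}
Let $\theta$ be a continuous $(0,\infty)$-valued process on $[0,\infty)$ which solves
\[
\dd\theta(t)=\mu(\theta(t))\,\dd t+\Sigma(\theta(t))\,\dd W(t),
\]
where $W$ is a Brownian motion, $\mu$ is measurable and locally bounded on $(0,\infty)$, and $\Sigma$ is real analytic and nowhere zero on $(0,\infty)$. Then, almost surely, $\theta(t_0+\cdot)$ is erasing for every rational $t_0\ge0$.
\end{theorem}

\begin{proof}
By conditioning on the process up to $t_0$, we may take $t_0=0$ and $\theta(0)$ deterministic. Let $G$ solve $G'=\Sigma(G)$ with $G(0)=\theta(0)$. Choose $\rho>0$ such that $G$ is holomorphic and bounded on the disc of radius $3\rho$, with $G>0$ and $G'\ne0$ on $[-2\rho,2\rho]$. Until it leaves $[-\rho,\rho]$, the process $G^{-1}(\theta)$ is a Brownian motion with bounded drift. The hypothesis of Theorem \ref{thm: criterion} depends only on the germ of the history at zero. By Girsanov's theorem, it thus suffices to verify it almost surely for
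\begin{equation}\label{clipped}
\theta(t)=G\big((-2\rho)\vee B_t\wedge2\rho\big),
\end{equation}
where $B$ is a standard Brownian motion.

Call a cell $[s,s+\eta_n]$ good if it is productive, or no pair is hidden at $s$, or $|B_s|>\rho$. This event is measurable, since the defining inequalities are strict and can be tested on a countable dense set of pairs. For large $n$ we have $\eta_n^{7n}/C>\kappa_n$. Hence, by Lemma \ref{lem: Brownian cell} and \eqref{transport}, each cell is good with conditional probability at least $1/2$ given $B$ up to its start. The Azuma--Hoeffding inequality bounds the probability of fewer than $J_n/4$ good cells by $\ee^{-J_n/8}$.

Almost surely, then, for all large $n$ at least $J_n/4$ cells are good, and $|B|\le\rho$ on $[0,b_n]$. If \eqref{R} failed for such an $n$, every good cell would be productive, contrary to Lemma \ref{lem: cells}.
\end{proof}

Geometric Brownian motion is the case $\Sigma(x)\propto x$. If instead the logarithm of the population size is a driftless Brownian motion in calendar time, which elapses at a rate proportional to $\theta(t)$, the theorem applies with $\Sigma(x)\propto x^{3/2}$.

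We can now answer the question raised in the Introduction.

\begin{theorem}\label{thm: twins}
The map $\theta\mapsto\pi^\theta$ is not injective on smooth histories. More precisely:
\begin{enumerate}[(i)]
\item Let $\theta$ be a history such that $\theta(t_0+\cdot)$ is erasing, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every continuous $h$ which vanishes on $[0,t_0+\varepsilon]$ and satisfies $\theta+h>0$ and $\sup_t|\int_0^th|<\delta$, there is $f\in C^\infty_{[t_0,t_0+\varepsilon]}$ such that $\theta+h+f$ is a history and \eqref{twins} holds.
\item Let $\theta$ be as in Theorem \ref{thm: diffusion}. Almost surely, every nonempty open interval of $(0,\infty)$ supports a smooth function $h\ne0$ such that $\theta+h$ is a history and $\pi^{\theta+h}=\pi^\theta$.
\item For every $\varepsilon>0$ there is a partition structure $\pi^*$ such that every smooth history agrees on $[\varepsilon,\infty)$ with a smooth history $\tilde\theta$ for which $\pi^{\tilde\theta}=\pi^*$.
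\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t_1=t_0+\varepsilon$. The degree $|\nu(t)|$ decreases from $|\nu|$ to zero, so summation by parts gives
\[
\Big|\int_0^\infty h(t_1+t)|\nu(t)|\,\dd t\Big|\le|\nu|\delta.
\]
By \eqref{pi theta}, the states at age $t_1$ of $\theta+h$ and $\theta$ differ by at most $\ee^{n\delta/2}-1$ in $|\cdot|_n$. For small $\delta$, Definition \ref{def: erasing} provides $f$ such that the states at age $t_0$ coincide. The histories agree on $[0,t_0]$, so \eqref{twins} follows. Taking a smooth $\theta$ from Theorem \ref{thm: smooth} and a smooth $h\ne0$ proves the first assertion of the theorem.

(ii) Choose a rational $t_0$ and an $\varepsilon$ such that $[t_0,t_0+2\varepsilon]$ lies in the interval. Apply (i) to a small nonzero element of $C^\infty_{[t_0+\varepsilon,t_0+2\varepsilon]}$, and add the correction to it.

(iii) Let $\theta^*$ be a smooth erasing history. Let $\pi_{\rm s}$ be the partition into singletons, so that $\pi_{\rm s}(\varphi_\nu)=0$ for $\nu\ne\emptyset$, and set $\pi^*=\pi_{\rm s}T^{\theta^*}(0,\varepsilon/2)$. Given a smooth history $\theta$ and a large $K$, take a smooth history equal to $\theta^*$ on $[0,\varepsilon/2]$, equal to $\theta$ on $[\varepsilon,\infty)$, and at least $K$ on $[\varepsilon/2+1/K,3\varepsilon/4]$. By \eqref{pi theta} and dominated convergence, its state at age $\varepsilon/2$ tends to $\pi_{\rm s}$ as $K\to\infty$. For large $K$, Definition \ref{def: erasing} gives a correction on $[0,\varepsilon/2]$ which leads to $\pi^*$. In particular $\pi^*$ is a partition structure, by Proposition \ref{prop: limit}.
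\end{proof}

In (i) only the primitive of $h$ has to be small. One may take $h(t)=h_0(t)\sin(\omega t)$ with $\omega$ large, for any smooth $h_0$ with compact support in $(t_0+\varepsilon,\infty)$ and $|h_0|<\theta$. The two histories then differ by a quantity of order one over an epoch of any prescribed length. By Kingman's representation, they still give the same law to the entire sequence of ranked allele frequencies.

\section{Histories close to the Ewens sampling formula}\label{sec: ewens}

We finally return to a constant history $\lambda$, whose partition structure is \eqref{ESF}. Condition \eqref{R} fails here for $n\ge4$. Indeed $L_\lambda$ is diagonalisable on $V_n$ with $n-1$ nonzero eigenvalues, so for the Ewens state the functionals $\pi X(t)$ span at most $n-1$ of the $d_n-1$ available dimensions. The next result shows that, for $\lambda>3$, one of the missing directions detects every small departure from constancy. It is an instance of the quadratic obstructions studied in control theory; see \citet{BM18}.

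\begin{theorem}\label{thm: ewens}
For every $\lambda>3$ there is $\delta>0$ such that, if a history satisfies $\sup_t|\theta(t)-\lambda|<\delta$ and its allelic partition of four items has law \eqref{ESF}, then $\theta\equiv\lambda$.
\end{theorem}

\begin{proof}
Let $q_\nu(t)=\pi^{\theta(t+\cdot)}(\varphi_\nu)$, and let a dot denote $-\dd/\dd t$. By \eqref{generator},
\begin{align*}
\dot q_2&=1-(1+\theta)q_2,&\dot q_3&=3q_2-(3+3\theta/2)q_3,\\
\dot q_4&=6q_3-(6+2\theta)q_4,&\dot q_{22}&=2q_2+4q_3-(6+2\theta)q_{22}.
\end{align*}
Set $c=q_2^{-1/2}$, $S=c^3q_3$, $U=c^4q_4$, $R=c^4(q_{22}-2q_4/3)$ and $\mathcal DZ=\dot Z+(4+2c^2)Z$. The history drops out of the equations for these variables:
\begin{gather*}
\dot S=3c-\tfrac32(1+c^2)S,\qquad \mathcal DU=6Sc,\qquad\mathcal DR=2c^2,\\
\mathcal D(S^2)=6Sc+(1-c^2)S^2,\qquad\mathcal D1=4+2c^2.
\end{gather*}
The Ewens values are $c_0=\sqrt{1+\lambda}$ and $S_0=2c_0/(2+\lambda)$. Put
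\[
x=S-S_0,\qquad y=\frac{c-c_0}{2+\lambda},\qquad\alpha=\frac{3(2+\lambda)}{6+\lambda}.
\]
The polynomial $\mathcal D(U-\alpha S^2)=6(1-\alpha)Sc+\alpha(c^2-1)S^2$ has zero derivative in $S$ at $(S_0,c_0)$. Since $\mathcal DR$ and $\mathcal D1$ span $1$ and $c^2$, we can choose constants $\gamma_1,\gamma_2$ which cancel its value and its derivative in $c$ at that point. Up to terms of order three in $(x,y)$, we then have
\begin{align*}
\mathcal D(U-\alpha S^2+\gamma_1R+\gamma_2)&=\alpha\{4\lambda y^2+4(2+\lambda)xy+\lambda x^2\},\\
\mathcal D(x^2)&=-\lambda(6xy+x^2).
\end{align*}
Hence $Z=U-\alpha S^2+\gamma_1R+\gamma_2+4\alpha(\lambda+3)x^2/(9\lambda)$ satisfies
\begin{equation}\label{squares}
\mathcal DZ=\alpha\Big\{4\lambda\Big(y+\frac x6\Big)^2+\frac49(\lambda-3)x^2\Big\}+O(|x|^3+|y|^3).
\end{equation}
Here $Z$ is a fixed function of $(q_2,q_3,q_4,q_{22})$. It vanishes at the Ewens values, as \eqref{squares} shows for the constant history.

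By the monotonicity of \eqref{pi theta} in $\theta$, each $q_\nu(t)$ lies between its values for the constants $\lambda\pm\delta$. For small $\delta$, therefore, $Z$ is bounded and $\mathcal DZ\ge(x^2+y^2)/C$ at all ages. The hypothesis gives
\[
0=Z(0)=\int_0^\infty\exp\Big\{-\int_0^t(4+2c(r)^2)\,\dd r\Big\}\mathcal DZ(t)\,\dd t.
\]
Thus $y\equiv0$, so $q_2\equiv1/(1+\lambda)$, and the equation for $q_2$ yields $\theta\equiv\lambda$.
\end{proof}

Theorems \ref{thm: smooth} and \ref{thm: twins} show that every uniform neighbourhood of such a constant nonetheless contains distinct smooth histories with equal partition structures. We do not know whether Theorem \ref{thm: ewens} extends to $\lambda\le3$ when larger samples are allowed, nor whether a history far from $\lambda$ can reproduce \eqref{ESF} for all $n$.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
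\setcounter{theorem}{0}

Throughout, $\eta=\eta_n$, $\sigma=\sigma_n$ and $\zeta=\exp(-n^{3/5})$. We often use that $n^{Cn}\eta^n\to0$ for every fixed $C$. We also use three classical bounds for a real polynomial $Q$ of degree at most $K$ in one variable. On an interval of length $\ell$,
\begin{equation}\label{Markov}
\sup|Q'|\le\frac{2K^2}\ell\sup|Q|,\qquad\sup|Q|\le\frac{K+1}{\sqrt\ell}\|Q\|_{L^2},
\end{equation}
by Markov's inequality and the Legendre expansion respectively. By the extremal property of Chebyshev polynomials,
\begin{equation}\label{Chebyshev}
|Q(x)|\le(2|x|)^K\sup_{[-1,1]}|Q|,\qquad|x|\ge1.
\end{equation}

\begin{lemma}\label{lem: brackets}
For every $M\ge1$ there is $C$ such that the following holds for all $n\ge2$. Let $A,A'$ be operators on $V_n$ such that $L_0$ and $D$ are linear combinations of them with coefficients bounded by $M$. Let $\pi$ be a functional with $\pi(1)=1$ and $|\pi|_n\le M$, and let $g\in V_n$. Then there are $r\le3n$ and $A_1,\ldots,A_r\in\{A,A'\}$ with
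\[
\big|\pi\,[\cdots[[D,A_r],A_{r-1}],\ldots,A_1]\,g\big|\ge C^{-n}\|g\|_0.
\]
\end{lemma}

\begin{proof}
Write $\partial_\nu=\prod_i\partial_{\nu_i}$. Let $Z,Z'$ be differential operators with constant coefficients which lower the degree by $k$ and $l$. Then $[Z,H]=Z(kD-k(k+1)/2)$ and $[Z',D]=lZ'$. Since $Z$ and $Z'$ commute,
\begin{equation}\label{product}
[Z',[Z,H]]=kl\,ZZ'.
\end{equation}
Computing $[\partial_j,E]$ from \eqref{generator} and using \eqref{product}, we find for $j\ge2$
\begin{equation}\label{raise}
\binom{j+1}2\partial_{j+1}=[\partial_j,E]-\frac12\sum_{\substack{k+l=j+1\\k,l\ge2}}[\partial_l,[\partial_k,H]].
\end{equation}

We claim that for $\nu\ne\emptyset$, $\partial_\nu$ is a linear combination of Lie monomials in $E,Y,H$, each containing $Y$ and having at most $|\nu|-1$ letters, with coefficients of total absolute value at most one. This is clear for $\partial_2=Y$. It follows inductively for $\partial_{j+1}$ from \eqref{raise}, because $1+(j-2)/2\le\binom{j+1}2$, and then for all products from \eqref{product}.

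Now substitute
\[
E=2[L_0,D]-[[L_0,D],D],\qquad 2Y=[[L_0,D],D]-[L_0,D],\qquad H=E+Y-L_0.
\]
For $0<|\nu|\le n$, this writes $\partial_\nu$ as a combination of Lie monomials in $L_0,D$, each containing $D$ and having at most $3n$ letters, with total coefficient at most $C^n$. Such a monomial equals $\pm\ad_{Z_1}\cdots\ad_{Z_j}D$ for some submonomials $Z_i$. By the Jacobi identity, if $Z_i$ has $m$ letters then $\ad_{Z_i}$ is a signed sum of $2^{m-1}$ products of $\ad_{L_0}$ and $\ad_D$. Expressing these two in terms of $\ad_A$ and $\ad_{A'}$, we conclude that $\partial_\nu$ is a combination of the brackets in the statement, with total coefficient at most $C^n$.

It remains to show that
\begin{equation}\label{recover}
\|g\|_0\le C^n\max_{0<|\nu|\le n}|\pi(\partial_\nu g)|.
\end{equation}
Let $\nu!$ be the product of the factorials of the multiplicities in $\nu$, and set $P=\sum_{|\nu|\le n}\pi(\varphi_\nu)\partial_\nu/\nu!$. For $h\in V_n$, $\pi(h)$ is the constant term of $Ph$. Give $\sum c_\nu\partial_\nu$ the submultiplicative norm $\sum|c_\nu|z^{|\nu|}$, where $z\in(0,1)$ satisfies $M(\ee^{z^2/(1-z)}-1)\le1/2$. Then $P-1$ has norm at most $1/2$, so $P^{-1}$ exists and has norm at most $2$. The coefficient of $\varphi_\nu$ in $g$ is $\pi(P^{-1}\partial_\nu g)/\nu!$. For $\nu\ne\emptyset$, this is bounded by $2z^{-n}$ times the maximum in \eqref{recover}. There are at most $2^n$ coefficients, and \eqref{recover} follows.
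\end{proof}

The next lemma uses a determinant argument familiar from stochastic regression \citep{LW82}.

\begin{lemma}\label{lem: cells}
For every $M$ and all large $n$, a history bounded by $M$ on $[a_n,b_n]$ has fewer than $J_n/4$ productive cells.
\end{lemma}

\begin{proof}
Let $d=d_n$, and regard operators on $V_n$ as vectors in the Euclidean space $\R^{d^2}$. A pair defines a vector $w$ with $\langle w,X\rangle=\pi Xg$ and $|w|^2\le d$. Suppose that $m$ cells are productive, and let $w_j$ and $X_j=X(t_j)$ witness the $j$th of them. Set
\[
\Gamma_j=\frac{\sigma^2}dI+\sum_{i\le j}X_iX_i^{\top}.
\]
Since $w_j$ is hidden at the start of its cell, $w_j^\top\Gamma_{j-1}w_j\le j\sigma^2\le J_n\sigma^2\le\kappa_n^2$ for large $n$. By the Cauchy--Schwarz inequality,
\[
\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=1+X_j^\top\Gamma_{j-1}^{-1}X_j
\ge1+\frac{\langle w_j,X_j\rangle^2}{w_j^\top\Gamma_{j-1}w_j}\ge2.
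\]
On the other hand $|X_j|^2\le Cdn^2$ by \eqref{distortion}, so
\[
2^m\le\frac{\det\Gamma_m}{\det\Gamma_0}\le\big(1+CJ_nd^2n^2\sigma^{-2}\big)^{d^2}.
\]
By \eqref{dimension}, $m\le Cn^{5/3}\ee^{6\sqrt n}$, which is $o(J_n)$.
\end{proof}

\begin{lemma}\label{lem: smooth cell}
Fix a smooth history $\theta$ and $M\ge1$. There are constants $C_j$ such that the following holds for all large $n$. Given a cell $J=[s,s+\eta]$, a functional $\pi$ with $\pi(1)=1$ and $|\pi|_n\le M$, and $g\in V_n$, there are $f\in C^\infty_J$ and $t\in J$ such that $\|f\|_{C^j}\le C_j\zeta(n/\eta)^j$ for all $j\ge0$, and
\[
|\pi\,T^{\theta+f}(s,t)^{-1}D\,T^{\theta+f}(s,t)\,g|\ge(\zeta\eta)^{5n}\|g\|_0.
\]
\end{lemma}

\begin{proof}
We may assume $\|g\|=\|g\|_0=1$. We first find a perturbation of bounded amplitude, and then reduce its amplitude to $\zeta$.

Let $\lambda=\theta(s)$. Let $\chi\in C^\infty_J$ be a rescaled fixed cutoff, with values in $[0,1]$ and equal to one on the middle third of $J$, which starts at $s'=s+\eta/3$. The history $\theta+\chi(\lambda-\theta)$ equals $\lambda$ on the middle third. Use it to transport $(\pi,g)$ from $s$ to $s'$ as in \eqref{transport}, obtaining $(\tilde\pi,\tilde g)$. Lemma \ref{lem: brackets}, with $A=L_\lambda$ and $A'=L_{\lambda+1}$, gives $r\le3n$ and letters $A_i=L_{\lambda+\epsilon_i}$, $\epsilon_i\in\{0,1\}$, whose bracket has value at least $C^{-n}$ in modulus on $(\tilde\pi,\tilde g)$.

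Let $\ell=\eta/(18n)$, and fix a probability density $\psi\in C^\infty_{[0,1]}$. For $x\in[\ell,2\ell]^r$, put $t_i=s'+x_1+\cdots+x_i$ and
\[
f_x(t)=\chi(t)(\lambda-\theta(t))+\sum_{i=1}^r\epsilon_i\psi\big((t-t_{i-1})/x_i\big).
\]
All $t_i$ lie in the middle third, and $\|f_x\|_{C^j}\le C_j(n/\eta)^j$. For the history $\theta+f_x$ and $t=t_r$, the quantity to be estimated is
\[
S(x)=\tilde\pi\,T_1^{-1}\cdots T_r^{-1}D\,T_r\cdots T_1\,\tilde g,
\]
where $T_i$ is the value at $u=1$ of the solution of $\dd T/\dd u=x_iL_{\lambda+\epsilon_i\psi(u)}T$ started from $I$. Thus $T_i=I+x_iA_i+O(x_i^2)$, the function $S$ is entire, and
\[
|\partial_{x_1}\cdots\partial_{x_r}S(0)|\ge C^{-n}.
\]
Moreover $|S|\le Cn$ on the polydisc of radius $n^{-3}$. By Cauchy's estimates, the Taylor polynomial $Q$ of $S$ of total degree $K=4n$ satisfies $|S-Q|\le n^{Cn}\eta^{4n}$ on $[\ell,2\ell]^r$. Apply \eqref{Markov} in each variable, and then \eqref{Chebyshev} along lines through the centre of the cube, to get
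\[
C^{-n}\le(K^2/\ell)^r\sup_{[0,3\ell]^r}|Q|\le(K^2/\ell)^r\,6^K\sup_{[\ell,2\ell]^r}|Q|.
\]
The last supremum is therefore at least $n^{-Cn}\eta^{3n}$. For large $n$ it follows that $|S(x)|\ge\eta^{4n}$ for some $x\in[\ell,2\ell]^r$.

Fix this $x$, and let $F(z)$ be the quantity in the statement, without the modulus, for $f=zf_x$ and $t=t_r$. Then $F$ is entire, $|F(1)|\ge\eta^{4n}$, and $|F(z)|\le Cn$ for $|z|\le1/(n\eta)$. Its Taylor polynomial of degree $5n$ thus has error at most $Cn(n\eta|z|)^{5n}$ for $|z|\le1$. By \eqref{Chebyshev}, rescaled to $[0,\zeta]$,
\[
\max_{[0,\zeta]}|F|\ge\zeta^{5n}\big\{\tfrac12\,4^{-5n}\eta^{4n}-Cn(n\eta)^{5n}\big\}\ge(\zeta\eta)^{5n}
\]
for large $n$. Take $f=zf_x$ with $z$ attaining the maximum.
\end{proof}

The last lemma follows the stochastic Taylor approach to H\"ormander's theorem of \citet{KS85}, with the dependence on the order of the expansion made explicit. It relies on the following case of \citet[Theorem 8]{CW01}. There is an absolute constant $C$ such that every nonzero polynomial $Q$ of degree at most $K$ in finitely many independent standard Gaussian variables satisfies
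\begin{equation}\label{CW}
\P(|Q|\le x\|Q\|_{L^2})\le CKx^{1/K},\qquad x>0.
\end{equation}
By approximation in $L^2$, this extends to sums of multiple Wiener integrals of order at most $K$.

\begin{lemma}\label{lem: Brownian cell}
Let $\theta$ be as in \eqref{clipped} and fix $M\ge1$. The following holds for all large $n$. Let $[s,s+\eta]$ be a cell, and condition on $B$ up to time $s$, with $|B_s|\le\rho$. For every functional $\pi$ with $\pi(1)=1$ and $|\pi|_n\le M$, and every $g\in V_n$, there is $t$ in the cell such that, with conditional probability at least $1/2$,
\[
|\pi\,T(s,t)^{-1}D\,T(s,t)\,g|\ge\eta^{7n}\|g\|_0.
\]
\end{lemma}

\begin{proof}
Assume $\|g\|=\|g\|_0=1$, and let $\tau$ be the first time after $s$ at which $|B|=2\rho$. For a smooth operator-valued function $\Phi(x)$, set
\begin{gather*}
\Lambda_t(\Phi)=\pi\,T(s,t)^{-1}\Phi(B_t)\,T(s,t)\,g,\qquad(\mathcal A\Phi)(x)=[\Phi(x),L_{G(x)}],\\
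\mathcal K_0\Phi=\mathcal A\Phi+\tfrac12\Phi'',\qquad\mathcal K_1\Phi=\Phi'.
\end{gather*}
Up to $\tau$, It\^o's formula reads
\[
\dd\Lambda_t(\Phi)=\Lambda_t(\mathcal K_0\Phi)\,\dd t+\Lambda_t(\mathcal K_1\Phi)\,\dd B_t.
\]
Let $K=14n$. Iterating from the constant function $\Phi=D$, we obtain on $\{\tau\ge t\}$
\[
\Lambda_t(D)=Q_t+R_t,\qquad Q_t=\sum_{|u|\le K}c_uI_u(t),\qquad
c_u=\Lambda_s(\mathcal K_{u_1}\cdots\mathcal K_{u_m}D).
\]
Here $u=u_1\cdots u_m$ ranges over binary words, $|u|=m$, and $I_u(t)$ is the iterated It\^o integral over $s<t_1<\cdots<t_m<t$, with $\dd t_i$ if $u_i=0$ and $\dd B_{t_i}$ if $u_i=1$. The remainder $R_t$ is a sum of $2^{K+1}$ iterated integrals of order $K+1$, stopped at $\tau$.

Apply Cauchy's estimates on discs whose radii decrease from $3\rho$ to $2\rho$ in $K+1$ equal steps. Each $\mathcal K_i$ then costs a factor of at most $Cn^2$, so the integrands in $R_t$ are bounded by $n^{Cn}$. Each integration contributes at most $\sqrt\eta$ to the $L^2$ norm, whence
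\begin{equation}\label{remainder}
\|R_t\|_{L^2}\le n^{Cn}\eta^{7n}.
\end{equation}

Next we bound $Q_t$ from below. The two operators
\[
(\mathcal K_0-\tfrac12\mathcal K_1^2)\Phi=[\Phi,L_G],\qquad
(\mathcal K_1\mathcal K_0-\mathcal K_0\mathcal K_1)\Phi=[\Phi,-G'D/2]
\]
act pointwise in $x$. Hence each bracket in Lemma \ref{lem: brackets}, with $A=L_{G(B_s)}$ and $A'=-G'(B_s)D/2$, takes on $(\pi,g)$ a value which is a combination of at most $2^{3n}$ of the $c_u$ with $|u|\le6n$, with coefficients bounded by one. So $|c_u|\ge C^{-n}$ for some word $u$ with $|u|\le6n$. Write this word as $0^{k_0}10^{k_1}\cdots10^{k_j}$.

The component of $Q_t$ in the $j$th Wiener chaos is an iterated integral over $s<t_1<\cdots<t_j<t$. Its kernel is a polynomial $P$ in the $j+1$ successive gaps $x_0,\ldots,x_j$ between $s,t_1,\ldots,t_j,t$, in which $c_u$ is the coefficient of $\prod_ix_i^{k_i}/k_i!$. By the It\^o isometry,
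\[
\int_s^{s+\eta}\E Q_t^2\,\dd t\ge\int_{[0,\eta/(j+1)]^{j+1}}P(x)^2\,\dd x.
\]
Apply both bounds in \eqref{Markov} in each variable on this cube. Since $c_u=\partial_{x_0}^{k_0}\cdots\partial_{x_j}^{k_j}P(0)$ and $j+\sum_ik_i\le6n$, we get
\[
C^{-n}\le n^{Cn}\eta^{-6n}\max_{s\le t\le s+\eta}\|Q_t\|_{L^2}.
\]

Fix $t$ attaining the maximum. By \eqref{CW}, $|Q_t|\ge n^{-Cn}\eta^{6n}$ with probability at least $3/4$. By \eqref{remainder}, $|R_t|\le3n^{Cn}\eta^{7n}$ with probability at least $7/8$. For large $n$, $\tau\ge s+\eta$ with probability at least $7/8$. On the intersection of these events, $|\Lambda_t(D)|\ge\eta^{7n}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Alabau-Boussouira et al.(2022)]{ACU22}
Alabau-Boussouira, F., Cannarsa, P. and Urbani, C. (2022). Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. \emph{NoDEA Nonlinear Differential Equations Appl.} \textbf{29}, 38.

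\bibitem[Apostol(1976)]{A76}
Apostol, T.M. (1976). \emph{Introduction to Analytic Number Theory}. Springer, New York.

\bibitem[Beauchard and Marbach(2018)]{BM18}
Beauchard, K. and Marbach, F. (2018). Quadratic obstructions to small-time local controllability for scalar-input systems. \emph{J. Differential Equations} \textbf{264}, 3704--3774.

\bibitem[Bhaskar and Song(2014)]{BS14}
Bhaskar, A. and Song, Y.S. (2014). Descartes' rule of signs and the identifiability of population demographic models from genomic variation data. \emph{Ann. Statist.} \textbf{42}, 2469--2493.

\bibitem[Blackwell and MacQueen(1973)]{BM73}
Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} \textbf{1}, 353--355.

\bibitem[Carbery and Wright(2001)]{CW01}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} \textbf{8}, 233--248.

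\bibitem[Coron(2007)]{C07}
Coron, J.-M. (2007). \emph{Control and Nonlinearity}. American Mathematical Society, Providence.

\bibitem[De Blasi et al.(2015)]{DRW15}
De Blasi, P., Ruggiero, M. and Walker, S.G. (2015). Birth-and-death P\'olya urns and stationary random partitions. arXiv:1509.07601.

\bibitem[Ethier and Kurtz(1981)]{EK81}
Ethier, S.N. and Kurtz, T.G. (1981). The infinitely-many-neutral-alleles diffusion model. \emph{Adv. Appl. Probab.} \textbf{13}, 429--452.

\bibitem[Ewens(1972)]{E72}
Ewens, W.J. (1972). The sampling theory of selectively neutral alleles. \emph{Theor. Popul. Biol.} \textbf{3}, 87--112.

\bibitem[Giordano et al.(2019)]{GDR19}
Giordano, M., De Blasi, P. and Ruggiero, M. (2019). A reversible allelic partition process and Pitman sampling formula. arXiv:1905.05154.

\bibitem[Griffiths and Tavar\'e(1994)]{GT94}
Griffiths, R.C. and Tavar\'e, S. (1994). Sampling theory for neutral alleles in a varying environment. \emph{Phil. Trans. R. Soc. Lond. B} \textbf{344}, 403--410.

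\bibitem[Kim et al.(2015)]{KMRR15}
Kim, J., Mossel, E., R\'acz, M.Z. and Ross, N. (2015). Can one hear the shape of a population history? \emph{Theor. Popul. Biol.} \textbf{100}, 26--38.

\bibitem[Kingman(1978)]{K78}
Kingman, J.F.C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} \textbf{18}, 374--380.

\bibitem[Kusuoka and Stroock(1985)]{KS85}
Kusuoka, S. and Stroock, D. (1985). Applications of the Malliavin calculus, Part II. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} \textbf{32}, 1--76.

\bibitem[Lai and Wei(1982)]{LW82}
Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} \textbf{10}, 154--166.

\bibitem[Lebeau and Robbiano(1995)]{LR95}
Lebeau, G. and Robbiano, L. (1995). Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} \textbf{20}, 335--356.

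\bibitem[Minin et al.(2008)]{MBS08}
Minin, V.N., Bloomquist, E.W. and Suchard, M.A. (2008). Smooth skyride through a rough skyline: Bayesian coalescent-based inference of population dynamics. \emph{Mol. Biol. Evol.} \textbf{25}, 1459--1471.

\bibitem[Myers et al.(2008)]{MFP08}
Myers, S., Fefferman, C. and Patterson, N. (2008). Can one learn history from the allelic spectrum? \emph{Theor. Popul. Biol.} \textbf{73}, 342--348.

\end{thebibliography}

\end{document}
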